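# How Much Can Be Gained by Revising Virtual Capacities?

Claude

*Autonomous unpublished manuscript*

Overbooking and capacity control are commonly linked by one number per leg, the virtual capacity, which the capacity controller treats as a hard limit while maximizing revenue. We ask how close this arrangement can come to the optimal joint policy when the virtual capacity is revised $K$ times in expectation, each time before the next request is seen. We consider one leg with $c$ seats, $O(c)$ booking periods, binomial no-shows and an expected oversale penalty no smaller than the top fare. Fares may take many values and be correlated over time, and the controller solves its dynamic program exactly. The worst-case loss is $\Theta(\sqrt c)$ for every $K\le\sqrt c$, the same order as with no revision. Up to a factor $\log c$, it is $c^{3/4}/\sqrt K$ for $\sqrt c\le K\le c$ and $c^{1/4}$ for all larger $K$. Thus even revision before every request cannot guarantee bounded loss. With three fixed fares and independent demand streams, the worst-case loss is still $\Omega(\sqrt c/(K+1))$ for $K$ up to a small multiple of $c^{1/3}$.

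## 1. Introduction

Karaesmen and van Ryzin (2004) coordinate overbooking and capacity control in two stages. The airline first commits to virtual capacities. A capacity controller then maximizes fare revenue within them, without regard to the cost of denied service. In their numerical study they also recompute the virtual capacities during the booking horizon, as airlines do.

One might expect a few well-chosen revisions to remove most of the cost of the separation. We show that in the worst case they do not, even when both stages are as good as possible. We let the controller solve its problem exactly, and we let the airline choose the times and sizes of revisions optimally. The benchmark is the optimal non-anticipating joint policy, so none of the loss is due to a lack of foresight.

For one leg with $c$ seats, a penalty that covers the top fare, and general correlated demand over $O(c)$ periods, we determine the worst-case loss (Theorem 1):

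| Expected revisions $K$ | Lower bound | Upper bound |
|---|---|---|
| $0\le K\le\sqrt c$ | $\Omega(\sqrt c)$ | $O(\sqrt c)$ |
| $\sqrt c\le K\le c$ | $\Omega(c^{3/4}/\sqrt K)$ | $O(c^{3/4}\log c/\sqrt K)$ |
| $c\le K\le\infty$ | $\Omega(c^{1/4})$ | $O(c^{1/4}\log c)$ |

The hard instances depend on $c$ and $K$. The lower bounds apply to any network with local traffic on some leg. The upper bounds in the last two rows are proved for one leg only.

Two effects produce the lower bounds. First, overbooking costs are nearly linear over a range of order $\sqrt c$ bookings. A joint policy can use this range repeatedly to move sales toward better fares, while a controller with a hard limit needs a revision each time. Second, a request can carry news about later demand. The controller reacts to that news before the airline can correct it.

Section 2 discusses related work. Section 3 gives the model and a three-fare example, and Section 4 states the main result. Section 5 proves the lower bounds, including one for independent demand. Section 6 constructs a revision rule that attains the upper bounds, and Section 7 concludes. Lemmas are proved in the Appendix.

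## 2. Literature review

The closest work is Karaesmen and van Ryzin (2004). They show that a partitioned policy comes within $O(\sqrt k)$ of their two-stage optimum when demand and capacity are scaled by $k$. They evaluate revisions only numerically. Subramanian et al. (1999) solve the joint single-leg problem by dynamic programming. Kunnumkal et al. (2012) and Dai et al. (2019) give asymptotically optimal network policies. Freund and Zhao (2022) obtain bounded loss on one leg with i.i.d. requests from finitely many types. Their policy uses the overbooking cost in each acceptance decision, so it does not settle what virtual capacities can achieve.

Without overbooking, and with stationary independent demand of finitely many types, very few updates are needed. One re-solve gives loss $o(\sqrt k)$ (Reiman and Wang (2008)), and $O(\log\log k)$ re-solves give bounded loss (Bumpensanti and Wang (2020)). Li et al. (2024) give bounds for each fixed number of re-solves. For nonstationary demand, Arlotto et al. (2026) show that the hindsight benchmark can be far from the optimal policy, and they obtain bounded gaps to the latter. Jiang (2023) studies correlated arrivals. We know of no earlier lower bound on the loss from revised virtual capacities.

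We use two known ideas. The recursion for marginal seat values is that of the sequential assignment problem of Derman et al. (1972), extended to dependent values by Kennedy (1986). Martingale bid prices appear in Akan and Ata (2009). We derive the versions we need.

## 3. An Overview of the Model

### 3.1 The Joint Problem and the Two-Stage Approximation

There are $T$ periods. In period $t$ one request arrives with fare $r_t\in[0,1]$, where a zero fare means no request. The fares are adapted to a filtration on a finite probability space, trivial at time 0. Their law is known and otherwise arbitrary. We write $E_t$ for expectation given the information at the end of period $t$.

A policy makes adapted decisions $\chi_t\in\{0,1\}$ and holds $y_t=\chi_1+\dots+\chi_t$ bookings. Each booking shows up with probability $p\in(0,1)$, and each denied boarding costs $q$. With $Z(y)$ binomial with parameters $(y,p)$, let
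$$C(y)=qE(Z(y)-c)^+,\qquad \gamma(y)=C(y+1)-C(y)=qp\,P(Z(y)\ge c).$$
Both are zero for $y<0$. **We assume $qp\ge1$.** All unspecified constants depend only on $p$ and $q$.

The value of a policy is $\mathrm{val}(\chi)=E[\sum_t r_t\chi_t-C(y_T)]$, and $\nu^{**}$ is its maximum. Let $R(u)$ be the largest expected fare revenue from at most $u$ bookings. The two-stage value and its gap are
$$\nu=\max_{u\ge c}\{R(u)-C(u)\},\qquad G=\nu^{**}-\nu .$$

**Proposition 1** *$0\le G\le q(1+\sqrt{c+1})$.*

**Proof** Since $C$ is nondecreasing, $G\ge0$. Let $u=\lceil c/p\rceil$. Jensen's inequality gives $C(y)\ge q(py-c)^+\ge(y-u)^+$. Stopping an optimal policy at $u$ bookings forfeits at most $(y_T-u)^+\le C(y_T)$ in fares. Hence $R(u)\ge\nu^{**}$, and $G\le C(u)\le q(pu-c)+q\sqrt{up(1-p)}$. ∎

**Lemma 1** *There is a constant $\beta$ with $0\le\gamma(y+1)-\gamma(y)\le\beta/\sqrt c$ for all $y$. For large $c$, the integer $\bar y=\min\{y:\gamma(y)\ge1/2\}$ lies in $[c,2c/p]$, and*
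$$|\gamma(y)-\tfrac12|\le\frac{\beta(|y-\bar y|+1)}{\sqrt c},\qquad 0\le C(y)-C(\bar y)-\frac{y-\bar y}2\le\frac{\beta(y-\bar y)^2}{\sqrt c}.$$

Let $\chi^\circ$ accept exactly the fares above $1/2$. Comparing any policy $\chi$ with it, Lemma 1 gives
$$\nu^{**}-\mathrm{val}(\chi)\ \ge\ E\sum_t|r_t-\tfrac12|\,1\{\chi_t\ne\chi_t^\circ\}-\frac{\beta E(y_T^\circ-\bar y)^2}{\sqrt c}.\tag{1}$$

### 3.2 Capacity Control with Revisions

Let $V_t(s)$ be the largest conditional expected fare revenue after period $t$ from $s$ seats. Put $v_t(s)=V_t(s)-V_t(s-1)$ for $s\ge1$, and $v_t(s)=1$ for $s\le0$. The Bellman equation is $V_{t-1}(s)=E_{t-1}[V_t(s)+(r_t-v_t(s))^+]$. Taking differences shows by induction that $v_t$ is nonincreasing and
$$v_{t-1}(s)=E_{t-1}x_t(s),\qquad x_t(s)=\operatorname{median}\{v_t(s),\,r_t,\,v_t(s-1)\}.\tag{2}$$
We call $v_t$ the *list* at time $t$. The sequence $x_t$ is obtained by *inserting* $r_t$ into this list in sorted order.

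A *revision rule* chooses an integer virtual capacity $u_t\ge y_{t-1}$ from the information at the end of period $t-1$. We allow values below $c$. The *controller* maximizes fare revenue as if $u_t$ were final. With $s=u_t-y_{t-1}$ seats, it accepts if and only if $r_t>v_t(s)$.

A *revision* is a period $t\ge2$ with $u_t\ne u_{t-1}$. For $K\in\{0,1,\dots,\infty\}$, let $\nu_K$ be the best value attained with at most $K$ revisions in expectation. Costs are charged on actual bookings, so $\nu_0\ge\nu$.

We will use the following consequence of (2). Suppose $k$ requests arrive in a batch, with no new information and no revision after the first. If the controller starts with $s$ seats and $v$ is the list at the end of the batch, then
$$\text{every threshold used in the batch lies in }[v(s),\,v(s-k)].\tag{3}$$
Indeed, each insertion and each sale shifts the relevant position by at most one.

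### 3.3 An Example with Three Fares

A fare sale lasts $\tau$ rounds, where $\tau$ is uniform on $\{1,\dots,n\}$ and $n=8(K+1)$. Put $\delta=1/(4n)$ and $B=\lfloor\min\{\sqrt c/(64\beta),\,c/n\}\rfloor$. Each round brings $B$ requests, at fare $\frac12+\delta$ in odd rounds and $\frac12-\delta$ in even rounds. After the sale, $D_\tau$ requests arrive at fare 1, where $D_i=\bar y-B\lfloor i/2\rfloor$. Only the requests are observed.

The policy $\chi^\circ$ ends with $\bar y$ or $\bar y+B$ bookings. So the last term of (1) is at most $B/64$.

We claim that the list at the end of round $i$ exceeds $\frac12+\delta$ for $s\le D_i$ and is below $\frac12-\delta$ for $s>D_i$. This is clear for $i=n$. Assume it for $i+1$, and note that $D_{i+1}\le D_i\le D_{i+1}+B$. The sale ends after round $i$ with conditional probability $h\ge4\delta$. By (2), the list is at least $h+(1-h)(\frac12-\delta)$ for $s\le D_i$ and at most $(1-h)(\frac12+\delta)$ otherwise. This proves the claim. An unrevised controller therefore sells $\min\{B,(s-D_i)^+\}$ seats in round $i$.

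Consider an odd round $i$ and the next round, with no revision after the first period of the pair. If the controller starts with $s<D_i$, it rejects all $B$ of the higher fares. If $s\ge D_i$, it accepts all $B$ of the lower fares. Either case contributes $\delta B$ to (1). The expected number of pairs is $n/4$, so
$$\nu^{**}-\nu_K\ge\delta B(n/4-K)-B/64\ge B/64 .$$
For $K\le\sqrt c$ this is $\Omega(\sqrt c)$. On this instance the fixed bid price $1/2$ beats every rule with $K$ revisions by that margin.

## 4. The Worst-Case Loss

Let $\Gamma(c,K)$ be the supremum of $\nu^{**}-\nu_K$ over all demand processes with $T=\lfloor3c/p\rfloor$ periods. Shorter processes are extended by zero fares. Define
$$\Psi(c,K)=\begin{cases}\sqrt c,&K\le\sqrt c,\\ c^{3/4}/\sqrt K,&\sqrt c\le K\le c,\\ c^{1/4},&K\ge c.\end{cases}$$

**Theorem 1** *Fix $p\in(0,1)$ and $q\ge1/p$. There are constants $A_1,A_2>0$ such that, for all large $c$ and all $K\in\{0,1,\dots,\infty\}$,*
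$$A_1\Psi(c,K)\le\Gamma(c,K)\le A_2\Psi(c,K)\log c .$$
*For $K\le\sqrt c$ the factor $\log c$ can be omitted.*

Both bounds use a bid price that varies over time. A martingale $m$ *supports* a policy $\chi^*$ if three conditions hold:

- $r_t\ge m_t$ whenever $\chi_t^*=1$;
- $r_t\le m_t$ whenever $\chi^*_t=0$;
- $\gamma(y^*_T-1)\le m_T\le\gamma(y_T^*)$.

In particular, $0\le m_t\le qp$.

**Lemma 2** *Some policy has a supporting martingale. If $m$ supports $\chi^*$, then $\chi^*$ is optimal, and every policy $\chi$ satisfies*
$$0\le\nu^{**}-\mathrm{val}(\chi)-E\sum_t|r_t-m_t|\,1\{\chi_t\ne\chi^*_t\}\le qp\,E|y_T-y_T^*|.$$

## 5. Analysis of the Lower Bounds

### 5.1 A Moving Forecast

Fix positive integers $k$ and $\ell$, and put
$$B=4k\ell,\qquad W=160k\ell^2,\qquad\delta=\frac1{400\ell}.$$
Let $\xi_1,\dots,\xi_{\ell^2}$ be independent fair signs, with partial sums $S_i$. Let $U$ be independent and uniform on $\{-W+1,\dots,W\}$, and put $F(z)=P(U\ge z)$. Let $\phi(S)$ be either $S$ or its truncation to $[-4\ell,4\ell]$.

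Each sign will move the forecast of full-fare demand by $B$ seats. The next lemma says that the resulting change in marginal value is not absorbed by $k$ further requests per step.

**Lemma 3** *Let $f_{\ell^2}(z,S)=F(z-B\phi(S))$. Let $f_{i-1}(\cdot,S)$ be the average over $\xi=\pm1$ of a list obtained by $k$ insertions into $f_i(\cdot,S+\xi)$, where the inserted fares depend only on $(i,S,\xi)$. Then consecutive entries of each list differ by at most $1/(2W)$. Moreover, for attainable values of the walk:*

*(i) If $|S|\le2\ell+1$, then $f_i(z,S)>5/8$ for $z<-W/2$, and $f_i(z-k,S)<3/8$ for $z>W/2$.*

*(ii) If $|S|\le2\ell$ and $|z|\le W/2$, then $f_i(z,S+1)-f_i(z-k,S-1)>3\delta$.*

### 5.2 Repeating the Forecast During a Sale

We now place this forecast inside a sale of random length, as in Section 3.3.

**Theorem 2** *For large $c$ and every $K$, $\Gamma(c,K)=\Omega(\Psi(c,K))$.*

**Proof** Let $\phi$ be the truncation and $n=\lfloor\sqrt c\rfloor$. We will choose $k$ and $\ell$ so that
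$$W\le\sqrt c\,\min\{1/20,\ 1/(32\beta)\}.\tag{4}$$
Define
$$Y=\bar y+B\phi(S_{\ell^2})+U+\tfrac k2(\ell^2+S_{\ell^2}),\qquad\mu_i=E[\gamma(Y)\mid S_i],\qquad\lambda=\mu_0 .$$
Since $|Y-\bar y|+1\le2W$, Lemma 1 gives $\mu_i\in[7/16,9/16]$. Changing $\xi_i$ from $-1$ to $+1$ raises $\mu_i$ by an amount between $0$ and $\beta(2B+k)/\sqrt c\le\delta$. Thus, given the past, the two possible values of $\mu_i+\delta\xi_i$ are distinct, lie in $[3/8,5/8]$, and differ by at most $3\delta$.

*The demand.* The sale lasts $\tau$ stages, where $\tau$ is independent and uniform on $\{1,\dots,n\}$. Put $h_j=1/(n-j+1)$ and $\psi_j(x)=\lambda+h_j(x-\lambda)$. Each stage uses a fresh copy of the signs and of $U$. Stage $j$ consists of:

1. an opening block of $8W$ requests at fare $\lambda$;
2. $\ell^2$ rounds, where round $i$ brings $k$ requests at fare $\psi_j(\mu_i+\delta\xi_i)$.

If $\tau=j$, the stage is followed by $o_j+B\phi(S_{\ell^2})+U$ requests at fare 1, where $o_j=\bar y-4Wj$. By (4) this number is positive, and all requests fit in $T$ periods. Only the requests are observed, so $\xi_i$ is revealed by the first request of round $i$.

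*An optimal policy.* In stage $j$, let $\chi^*$ accept opening requests until it holds $4Wj$ bookings. It then accepts the rounds with $\xi_i=+1$ and rejects the others. It accepts all full fares and no zero fares.

Its final load is the copy of $Y$ from stage $\tau$. Hence $m_t=E_t\gamma(y_T^*)$ equals $\lambda$ in opening blocks and $\psi_j(\mu_i)$ in round $i$ of stage $j$. This martingale supports $\chi^*$. By Lemma 2, each departure from $\chi^*$ within a round costs at least $h_j\delta\ge\delta/n$.

*The lists.* Let $f_i$ be as in Lemma 3, with inserted fares $\mu_i+\delta\xi_i$. We prove two statements by backward induction on $j$. Round 0 denotes the opening block.

(a) At the end of round $i$ of stage $j$, $v(o_j+z)=\psi_j(f_i(z,S_i))$ for $|z|\le W$.

(b) Given $\tau\ge j$, the list for the requests from stage $j$ onward equals $\lambda$ at all positions within $2W$ of $o_{j-1}$.

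By (b) for $j+1$, or because $h_n=1$, the list at the end of stage $j$ satisfies
$$v(o_j+z)=h_jF(z-B\phi(S_{\ell^2}))+(1-h_j)\lambda\qquad(|z|\le2W).$$
The map $\psi_j$ commutes with medians and averages. Each backward step of (2) shortens the range of $z$ by one on the left, and there are $k\ell^2\le W$ steps. This proves (a).

By (a) and Lemma 3(i), the list after the opening block crosses $\lambda$ between $o_j-W$ and $o_j+W$. Inserting $8W$ copies of $\lambda$ makes it equal to $\lambda$ on $[o_j+W,o_j+7W]$. Since $o_{j-1}=o_j+4W$, this proves (b).

*The loss.* Consider a round with $|S_{i-1}|\le2\ell$, and suppose the rule gives the controller $o_j+z$ seats for its first period. Imagine that no further revision occurs in the round.

If the controller accepts some request when $\xi_i=+1$, then (3), (a), Lemma 3(i) and monotonicity force $z\ge-W/2$. If it rejects some request when $\xi_i=-1$, they force $z\le W/2$. If it does both, then (3) and (a) give
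$$f_i(z,S_{i-1}+1)-f_i(z-k,S_{i-1}-1)\le3\delta,$$
contrary to Lemma 3(ii). So with conditional probability at least $1/2$, the unrevised controller decides all $k$ requests wrongly.

By Chebyshev's inequality, $P(|S_{i-1}|\le2\ell)\ge3/4$. Also $E\tau\ge n/2$. The expected number of such bad rounds is therefore at least $3n\ell^2/16$. Each costs $k\delta/n$ unless a revision occurs after its first period, which is impossible when $k=1$. Consequently,
$$\nu^{**}-\nu_K\ge\frac{k\delta}{n}\cdot\frac{n\ell^2}{16}=\frac{k\ell}{6400}\qquad\text{if }K\le n\ell^2/8\text{ or }k=1.$$

Condition (4) reads $k\ell^2\le w$ for an integer $w=\Theta(\sqrt c)$. Let $\ell_0=\max\{1,\lceil\sqrt{8K/n}\,\rceil\}$. If $\ell_0^2\le w$, take $\ell=\ell_0$ and $k=\lfloor w/\ell^2\rfloor$. Otherwise take $\ell=\lfloor\sqrt w\rfloor$ and $k=1$. In both cases $k\ell\ge\frac12\max\{w/\ell_0,\sqrt w\}=\Omega(\Psi(c,K))$. ∎

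### 5.3 Independent Demand

Karaesmen and van Ryzin assume fixed fares and independent products. Bounded loss can require polynomially many revisions under these assumptions too.

**Proposition 2** *There is a constant $A_3>0$ such that, for large $c$ and $K\le A_3c^{1/3}$, some instance with three fixed fares has $\nu^{**}-\nu_K=\Omega(\sqrt c/(K+1))$. Its two discount streams are deterministic, and its full-fare requests arrive in independent batches.*

**Proof** Take $\phi(S)=S$, $\ell=\lceil\sqrt{8(K+1)}\,\rceil$ and $k$ even. There are $\ell^2$ rounds. Round $i$ starts with $2B$ periods, all with fare 1 if $\xi_i=+1$ and all empty otherwise. Then come $k/2$ requests at $\frac12+\delta$ and $k/2$ at $\frac12-\delta$. After the last round, $\bar y-B\ell^2+U$ full fares arrive.

Inserting fare 1 shifts a list by one position. So the list after round $i$ is
$$v(s)=f_i\big(s+B(i+S_i)-\bar y,\ S_i\big),$$
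where $f_i$ is as in Lemma 3 with the discount fares inserted.

Consider an unrevised round with $|S_{i-1}|\le2\ell$, and let $s$ be the number of seats when the discounts begin. Suppose first that a full fare is rejected when $\xi_i=+1$. The last such rejection implies $v(s-k)=1$. Then $v(s)\ge1-k/(2W)>5/8$, and all discounts are rejected.

Otherwise, $s+B(i+S_i)$ is the same for both signs. By (3) and Lemma 3, the controller cannot both accept a discount when $\xi_i=+1$ and reject one when $\xi_i=-1$.

In either case, with conditional probability at least $1/2$ it treats all $k$ discounts alike, and so differs from $\chi^\circ$ on $k/2$ of them. Also $y_T^\circ-\bar y=BS_{\ell^2}+U+k\ell^2/2$ has second moment at most $4W^2$. By (1),
$$\nu^{**}-\nu_K\ge\frac{\delta k}2\Big(\frac{3\ell^2}8-K\Big)-\frac{4\beta W^2}{\sqrt c}\ge\frac{k\ell}{3200}-O\Big(\frac{k^2\ell^4}{\sqrt c}\Big).$$
Let $k$ be the largest even integer below a sufficiently small constant times $\sqrt c/\ell^3$. It is positive if $A_3$ is small. The final batch then has positive size, the instance fits in $T$ periods, and the bound is $\Omega(\sqrt c/\ell^2)$. ∎

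## 6. A Revision Rule That Attains the Bounds

The upper bound holds instance by instance, in terms of the two-stage gap $G$.

**Theorem 3** *Consider any single-leg instance of Section 3 with $T\ge2$, and any integer $1\le\Delta\le T$. Some revision rule has*
$$\text{loss }O\big((\Delta+G/\Delta)\log T\big)\qquad\text{and}\qquad O\big(T/\Delta+TG/\Delta^2\big)\text{ expected revisions.}$$

Since $G\le T$, we may take $\Delta=\lceil\sqrt{1+G}\,\rceil$. Thus unlimited revision always achieves loss $O(\sqrt{1+G}\,\log T)$.

### 6.1 Following a Position in the List

Put $Q=2qp$. In this section we reset $v_t(s)=Q$ for $s\le0$ and $v_t(s)=-Q$ for $s>T-t$. Equation (2) remains valid.

The controller now also accepts a zero fare when it has seats for all remaining periods. We analyze this version. If the actual controller is given the same number of free seats at each revision, it accepts the same positive fares and holds no more bookings. It therefore earns at least as much.

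Extend $v_t$ and $x_t$ to real positions by linear interpolation. The fare $r_t$ is inserted at position $\iota_t=\min\{s\in\mathbb Z:r_t>v_t(s)\}$.

A *track* starts at a stopping time $\sigma$ and a real position $\rho_\sigma$, with value $X_\sigma=v_\sigma(\rho_\sigma)$. For $t>\sigma$, set $X_t=x_t(\rho_{t-1})$ and
$$\rho_t=\begin{cases}\rho_{t-1},&\rho_{t-1}\le\iota_t-1,\\ \rho_{t-1}-1,&\rho_{t-1}\ge\iota_t+1,\\ \min\{\rho\in[\iota_t-1,\iota_t]:v_t(\rho)=X_t\},&\text{otherwise.}\end{cases}$$
In all cases $X_t=v_t(\rho_t)$.

**Lemma 4** *The value of a track is a martingale, and tracks keep their order. An unrevised controller that starts with $\lfloor\rho_\sigma\rfloor$ seats accepts only if $r_t\ge X_t$ and rejects only if $r_t\le X_t$. Two tracks that start at integers $N$ apart stay within $N+1$ positions of each other.*

### 6.2 The Rule

Let $m$ support $\chi^*$, and put $d_t=y_t-y_t^*$. To keep $d_t$ small we use an exponential penalty:
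$$\varepsilon=\frac{\Delta\log T}{T},\qquad\pi(i)=\min\{\varepsilon2^{i/\Delta},\,qp\},\qquad\Pi(d)=\sum_{i=0}^{|d|-1}\pi(i).$$
The rule works in phases. A phase that starts at time $\sigma$ proceeds as follows.

**Step 1** Set $\kappa=0$ if $|d_\sigma|\le\Delta$, and $\kappa=\operatorname{sign}(d_\sigma)\,\pi(|d_\sigma|)/4$ otherwise. Let $\bar\kappa=\max\{2\kappa,\kappa/2\}$ and $\underline\kappa=\min\{2\kappa,\kappa/2\}$.

**Step 2** Find the integer $j$ with $v_\sigma(j)>m_\sigma+\kappa\ge v_\sigma(j+1)$. It exists because $|m_\sigma+\kappa|<Q$. Start a track $a$ at $j-2\Delta+1$ and a track $b$ at $j+2\Delta$.

**Step 3** Start a track $\theta$ at a position $\rho$ between them where $v_\sigma(\rho)=(a_\sigma+b_\sigma)/2$. This value is below $Q$, so $\rho>0$. Set the virtual capacity to $y_\sigma+\lfloor\rho\rfloor$.

**Step 4** After each period compute
$$\begin{aligned}\mathcal A_t={}&\big(\theta_t-b_t-4(a_t-\theta_t)\big)^++\big(a_t-\theta_t-4(\theta_t-b_t)\big)^+\\&+(b_t-m_t-\bar\kappa)^++(m_t+\underline\kappa-a_t)^+.\end{aligned}$$
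End the phase when $\mathcal A_t>\varepsilon$, when $t=\sigma+\Delta$, or when $t=T$.

The first two terms of $\mathcal A_t$ detect that the controller's threshold has left the middle of $[b_t,a_t]$. The last two detect that this interval has moved away from the bid price. Put $M_t=(\min\{a_t-r_t,\ r_t-b_t\})^+$.

**Lemma 5** *In every period,*
$$|r_t-m_t|\,1\{\chi_t\ne\chi^*_t\}+\Pi(d_t)-\Pi(d_{t-1})\le4\varepsilon+64M_t+16\mathcal A_t .$$

**Lemma 6** *Let $\mathcal A^{\rm end}$ be the sum of $\mathcal A_t$ over the last periods of all phases. Then*
$$E\sum_tM_t=O(\Delta\log T),\qquad E\mathcal A^{\rm end}=O\big((1+G/\Delta)\log T\big).$$

**Proof of Theorem 3** We have $\pi(i)<qp$ for only $O(\Delta\log T)$ values of $i\ge0$. Hence $qp|d|\le\Pi(d)+O(\Delta\log T)$. Also $\sum_t\mathcal A_t\le\varepsilon T+\mathcal A^{\rm end}$. Summing Lemma 5 and applying Lemmas 2 and 6 bounds the loss.

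Each phase uses at most one revision. At most $T/\Delta+1$ phases end because of the clock, and at most $\mathcal A^{\rm end}/\varepsilon$ end because $\mathcal A_t>\varepsilon$. Lemma 6 now bounds the expected number of revisions. ∎

**Proof of Theorem 1** The lower bound is Theorem 2. For $K\le\sqrt c$, the upper bound follows from Proposition 1.

Otherwise let $K'=\min\{K,c\}$, and apply Theorem 3 with $\Delta=\lceil Ac^{3/4}/\sqrt{K'}\,\rceil$. Since $G=O(\sqrt c)$ and $T=O(c)$, the expected number of revisions is $O(c^{1/4}\sqrt{K'}/A+K'/A^2)$. This is at most $K$ for a large constant $A$. As $\Delta\ge c^{1/4}$, the loss is $O(\Delta\log c)$. ∎

## 7. Conclusion

For one leg with general correlated demand and an exact revenue-maximizing controller, revising the virtual capacity lowers the exponent of the worst-case loss from $1/2$ to $1/4$ and no further. The first $\sqrt c$ revisions improve the worst case by at most a constant factor. A better guarantee requires changing the controller, for example by passing it a price or the overbooking cost itself.

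Several questions remain. Our bounds differ by a logarithm for $K>\sqrt c$. We have not determined the exact rate for independent demand, where the floor $c^{1/4}$ may not apply. Our lower bounds do not concern the scaling of one fixed stationary instance. Finally, the rule of Section 6 uses exact value functions and the sorted list of marginal values. We make no claim about its computational cost or its extension to networks.

## Appendix

### Proof of Lemma 1

We have $\gamma(y+1)-\gamma(y)=qp^2P(Z(y)=c-1)$. This vanishes for $y<c-1$. Otherwise it is $O(1/\sqrt c)$, since binomial point probabilities are $O(1/\sqrt{y+1})$.

Also $\gamma(c-1)=0$ and $\gamma(\lfloor2c/p\rfloor)\to qp\ge1$, which locates $\bar y$. The remaining bounds follow by summing increments, starting from $\gamma(\bar y-1)<1/2\le\gamma(\bar y)$. ∎

### Proof of Lemma 2

For any martingale $m$,
$$\mathrm{val}(\chi)=E\sum_t\chi_t(r_t-m_t)+E[m_Ty_T-C(y_T)].\tag{5}$$
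If $m$ supports $\chi^*$, then
$$0\le C(y_T)-C(y_T^*)-m_T(y_T-y_T^*)\le qp\,|y_T-y_T^*|.$$
Subtracting (5) for the two policies proves optimality and both inequalities.

For existence, let $w_t(y)$ be the decrease in the optimal joint value after period $t$ caused by raising bookings from $y$ to $y+1$, for $y\in\mathbb Z$. Then $w_T=\gamma$. As in (2), $w_t$ is nondecreasing and
$$w_{t-1}(y)=E_{t-1}\hat w_t(y),\qquad\hat w_t(y)=\operatorname{median}\{w_t(y),r_t,w_t(y+1)\}.$$
Let $\chi^*$ accept when $r_t>w_t(y^*_{t-1})$. We construct $m_t\in[w_t(y_t^*-1),w_t(y_t^*)]$, starting from $m_0=w_0(0)$.

With $y=y^*_{t-1}$, write $m_{t-1}=\alpha w_{t-1}(y)+(1-\alpha)w_{t-1}(y-1)$, where $\alpha\in[0,1]$. Set $m_t=\alpha\hat w_t(y)+(1-\alpha)\hat w_t(y-1)$, so that $E_{t-1}m_t=m_{t-1}$. On acceptance, $w_t(y)\le m_t\le\min\{r_t,w_t(y+1)\}$. On rejection, $\max\{r_t,w_t(y-1)\}\le m_t\le w_t(y)$. This continues the induction and shows that $m$ supports $\chi^*$. ∎

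### Proof of Lemma 3

Consecutive values of $F$ differ by at most $1/(2W)$. Neither insertion nor averaging increases the largest such difference. So $k$ insertions raise an entry by at most $k/(2W)$, and
$$f_i(z,S)=E\Big[F(z-B\phi(S_{\ell^2}))+\sum_{j=i}^{\ell^2-1}\epsilon_j(z,S_j)\ \Big|\ S_i=S\Big]\tag{6}$$
for some functions $0\le\epsilon_j\le k/(2W)$.

(i) The conditional mean of $|S_{\ell^2}|$ is at most $4\ell$. Hence
$$|f_i(z,S)-F(z)|\le\frac{4B\ell+k\ell^2}{2W}=\frac{17}{320}.$$
Moving $z$ by $k$ changes $f_i$ by at most $1/320$. Finally, $F(z)>3/4$ for $z<-W/2$, and $F(z)\le1/4$ for $z>W/2$.

(ii) Couple the walks from $S+1$ and $S-1$ by using the same increments. The difference of the $F$ terms in (6) is nonnegative. With probability at least $3/4$, the increments sum to less than $2\ell$ in absolute value. In that event $\phi$ and $F$ are both in their linear ranges, and the difference is $B/W$.

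After $j$ steps, the laws of the two walks have total variation distance $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. So the sums in (6) differ in expectation by at most $2\ell\cdot k/(2W)=B/(4W)$. Therefore
$$f_i(z,S+1)-f_i(z,S-1)\ge B/(2W)=5\delta.$$
Replacing $z$ by $z-k$ in the second term loses at most $k/(2W)\le5\delta/4$. ∎

### Proof of Lemma 4

The martingale property follows from (2). Order is preserved because $\rho_t$ is a nondecreasing function of $\rho_{t-1}$.

A controller with $s$ seats accepts exactly when $s\ge\iota_t$. We allow $s\le0$, in which case it never accepts. Suppose $s\le\rho_{t-1}\le s+1$. On acceptance, $\rho_{t-1}\ge\iota_t$, so $X_t\le r_t$ and $\rho_t\in[s-1,s]$. On rejection, $\rho_{t-1}\le\iota_t$, so $X_t\ge r_t$ and $\rho_t\in[s,s+1]$. By induction, the position stays between the number of seats and that number plus one.

The last claim follows because the difference in seats between two unrevised controllers never grows. ∎

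### Proof of Lemma 5

We drop the time subscript. On rejection, $r\le\theta\le a$ by Lemma 4, and
$$(r-b)^+\le4M+\big(\theta-b-4(a-\theta)\big)^+.\tag{7}$$
This is clear if $r\le b$ or $M=r-b$. Otherwise $M=a-r\ge a-\theta$, and it follows from $r-b\le\theta-b$. Symmetrically, on acceptance,
$$(a-r)^+\le4M+\big(a-\theta-4(\theta-b)\big)^+.\tag{8}$$

The left side of the lemma is zero when the decisions agree, so assume they differ.

Suppose $\kappa>0$. Throughout the phase $d$ stays within $\Delta$ of $d_\sigma$, so raising $d$ by one raises $\Pi$ by between $2\kappa$ and $8\kappa$. If we reject, the left side is at most
$$r-m-2\kappa\le(r-b)^++(b-m-\bar\kappa)^+.$$
If we accept, then $r\le m$, and it is at most
$$m-r+8\kappa\le16(m+\kappa/2-r)\le16(a-r)^++16(m+\underline\kappa-a)^+.$$
Now apply (7) and (8). The case $\kappa<0$ is symmetric. If $\kappa=0$, then $|d|\le2\Delta$ and $\Pi$ changes by at most $4\varepsilon$. The same estimates then hold with $4\varepsilon$ added. ∎

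### Proof of Lemma 6

We first bound the crossings of the bid price by $G$. We then use the entropy of the gaps in the list as a potential.

*Step 1: Crossings.* Put
$$e_t(s)=(x_t(s)-m_t)^+-1\{v_{t-1}(s)>m_{t-1}\}(x_t(s)-m_t)\ge0,$$
and let $L_t=\sum_{s\in\mathbb Z}e_t(s)$. These are the correction terms in the discrete Tanaka formula. Entries equal to $\pm Q$ contribute nothing.

Let $\Phi_t=\sum_{s\ge1}(v_t(s)-m_t)^+$. Since $x_t$ is $v_t$ with $r_t$ inserted, (2) gives
$$E_{t-1}[\Phi_t+(r_t-m_t)^+]=\Phi_{t-1}+E_{t-1}L_t.$$
As $\Phi_T=0$, we get $E\sum_tL_t=E\sum_t(r_t-m_t)^+-\Phi_0$.

For every $u\ge c$ we have $\Phi_0\ge R(u)-m_0u$. Also, (5) and the condition on $m_T$ give $\nu^{**}\ge E\sum_t(r_t-m_t)^++m_0u-C(u)$. Choosing the best $u$,
$$E\sum_tL_t\le G.\tag{9}$$

*Step 2: Entropy.* Put $\eta=T^{-2}$ and $\Lambda=\log((2Q+1)/\eta)=O(\log T)$. Define
$$\omega(g)=\int_0^g\log\frac{2Q+1}{x+\eta}\,dx,\qquad \mathrm{KL}(x',x)=x'\log\frac{x'}x-x'+x .$$
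On $[0,2Q]$, $\omega$ is concave and $0\le\omega'\le\Lambda$.

Let $z_t$ be one of the monotone sequences $v_t$, $(v_t-m_t)^+$ and $(m_t-v_t)^+$. Let $z_t'$ be the same expression with $x_t$ in place of $v_t$. For a spacing $N\ge1$, put
$$H(z)=\sum_{s\in\mathbb Z}\omega(|z(s)-z(s+N)|).$$
Then $0\le H\le2QN\Lambda$ on these sequences.

Write $g_s$ and $g_s'$ for the gaps at spacing $N$ in $z_{t-1}$ and $z'_t$. Direct calculation gives
$$H(z_t')-H(z_{t-1})=\sum_s\omega'(g_s)(g'_s-g_s)-I_t,\qquad I_t=\sum_s\mathrm{KL}(g'_s+\eta,g_s+\eta).$$
For the first sequence, the linear term has conditional mean zero. For the other two, $E_{t-1}z_t'(s)=z_{t-1}(s)+E_{t-1}e_t(s)$. Its conditional mean is then at most $\Lambda E_{t-1}L_t$.

Next, $z_t$ is obtained from $z'_t$ by deleting entry $\iota_t$. Let $\alpha_i$ and $\beta_i$ be the absolute differences between that entry and the entries $i$ places to its left and right. Then
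$$\begin{aligned}H(z'_t)-H(z_t)&=\sum_{i=0}^N\omega(\alpha_i+\beta_{N-i})-\sum_{i=1}^N\omega(\alpha_i+\beta_{N+1-i})\\&=\sum_{i=1}^N\int_{\alpha_{i-1}}^{\alpha_i}\log\frac{x+\beta_{N+1-i}+\eta}{x+\eta}\,dx\ \ge0 .\end{aligned}\tag{10}$$
Telescoping and (9) yield
$$E\sum_t\big[I_t+H(z'_t)-H(z_t)\big]\le2QN\Lambda+\Lambda G,\tag{11}$$
and the term $\Lambda G$ is absent for the first sequence.

Take the first sequence with $N=8\Delta$. If $M_t>0$, then $\iota_t$ lies between the positions of $a$ and $b$ at time $t-1$. These are at most $4\Delta$ apart, so $\alpha_{4\Delta},\beta_{4\Delta}\ge M_t$. Thus (10) is at least
$$M_t\log\Big(1+\frac{M_t}{M_t+\eta}\Big)\ge(M_t-\eta)\log\tfrac32 .$$
By (11), $E\sum_tM_t=O(\Delta\Lambda)$. This is the first claim.

Now let $I^0_t$ denote $I_t$ for the first sequence with $N=1$. Let $I_t^+$ and $I_t^-$ denote it for the other two with $N=8\Delta$. By (10) and (11),
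$$E\sum_tI^0_t=O(\Lambda),\qquad E\sum_tI^\pm_t=O((\Delta+G)\Lambda).\tag{12}$$

*Step 3: Doubling and halving.* Put $J(z,z')=(z'-2z)^++(z-2z')^+$ and $\zeta=(T+1)\eta$. For positive $x$ and $x'$, both $x'-2x$ and $x-2x'$ are at most $2(\sqrt{x'}-\sqrt x)^2\le2\,\mathrm{KL}(x',x)$. Hence
$$J(z,z')\le\zeta+2\,\mathrm{KL}(z'+\zeta,z+\zeta).$$

Let $Z_t\in[0,2Q]$ be a submartingale between stopping times $\sigma\le\sigma'$. Apply the identity
$$\mathrm{KL}(x'',x)-\mathrm{KL}(x',x)=\mathrm{KL}(x'',x')+(x''-x')\log(x'/x)$$
to $(x,x',x'')=(Z_\sigma+\zeta,Z_{t-1}+\zeta,Z_t+\zeta)$ and sum over $t$. This gives
$$EJ(Z_\sigma,Z_{\sigma'})\le\zeta+2E\sum_{\sigma<t\le\sigma'}\big[\mathrm{KL}(Z_t+\zeta,Z_{t-1}+\zeta)+\Lambda(E_{t-1}Z_t-Z_{t-1})\big].\tag{13}$$

Suppose further that $Z_{t-1}=\sum_sc_sg_s$ and $Z_t=\sum_sc_sg'_s$, with $c_s\in[0,1]$ and at most $T+1$ indices. The log-sum inequality then gives
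$$\mathrm{KL}(Z_t+\zeta,Z_{t-1}+\zeta)\le\sum_sc_s\,\mathrm{KL}(g'_s+\eta,g_s+\eta).\tag{14}$$

*Step 4: The first two terms of $\mathcal A$.* Consider a phase from $\sigma$ to $\sigma'$. The processes $Z^a=a-\theta$ and $Z^b=\theta-b$ are nonnegative martingales with equal initial values. Therefore
$$Z^b_{\sigma'}-4Z^a_{\sigma'}=(Z^b_{\sigma'}-2Z^b_\sigma)+2(Z^a_\sigma-2Z^a_{\sigma'}).$$
This identity and its mirror image bound the first two terms of $\mathcal A_{\sigma'}$ by
$$3J(Z^a_\sigma,Z^a_{\sigma'})+3J(Z^b_\sigma,Z^b_{\sigma'}).$$

Each process is a weighted sum of consecutive gaps of the list. By (14), its KL term in period $t$ is at most $I^0_t$. There are at most $T$ phases, and $T\zeta=O(1)$. By (12) and (13), these terms contribute $O(\Lambda)$ to $E\mathcal A^{\rm end}$.

*Step 5: The last two terms of $\mathcal A$.* At time $\sigma$, start a track at each of the $4\Delta$ integers $j-2\Delta+1,\dots,j+2\Delta$. Call the first $2\Delta$ *upper* and the others *lower*.

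Stop such a track after the period in which $\iota_t=\rho_{t-1}$. The running tracks always occupy consecutive integers. At most one stops in each period, so at least $\Delta$ of each kind are still running at $\sigma'$.

For a track $X$, put $Z^+=(X-m)^+$ and $Z^-=(m-X)^+$. Let $J_X$ be the sum, over both signs, of $J$ evaluated at the initial and final values of $Z^\pm$.

Suppose $\kappa\ge0$. A running lower track has $Z^+_\sigma\le\kappa$ and $X\ge b$. Hence
$$(b_{\sigma'}-m_{\sigma'}-2\kappa)^+\le(Z^+_{\sigma'}-2Z_\sigma^+)^+\le J_X.$$
A running upper track has $Z^+_\sigma\ge\kappa$, $Z^-_\sigma=0$ and $X\le a$. Hence
$$(m_{\sigma'}+\kappa/2-a_{\sigma'})^+\le(\kappa/2-Z^+_{\sigma'})^++Z^-_{\sigma'}\le J_X .$$
The case $\kappa<0$ is symmetric. So the last two terms of $\mathcal A_{\sigma'}$ total at most $\Delta^{-1}\sum_XJ_X$.

For a track at position $s$ at time $t-1$, we have $Z^\pm_{t-1}=z_{t-1}(s)$ and $Z^\pm_t=z'_t(s)$ in the corresponding sequence. That sequence vanishes at one end. So these values are the sums of its gaps at spacing $8\Delta$ over the residue class of $s$.

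Running tracks lie in distinct residue classes. By (14), their KL terms in period $t$ total at most $I_t^++I_t^-$. Their drifts total at most $2E_{t-1}L_t$. By (9), (12) and (13), the contribution to $E\mathcal A^{\rm end}$ is at most
$$\frac1\Delta\Big(8\Delta T\zeta+2E\sum_t(I^+_t+I_t^-+2\Lambda L_t)\Big)=O\big((1+G/\Delta)\Lambda\big).$$
Together with Step 4, this proves the second claim. ∎
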